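# Convergence of Adaptive Stochastic Neural Computation on Blocked Pseudo-Boolean Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive stochastic neural model (ASNM) is a binary Hopfield network at fixed temperature that raises the weight of each violated constraint after every sweep. Its convergence to a feasible state has so far been analyzed for monotone constraints on two variables.

Keeping the same dynamics and learning rule, we prove convergence for every linear objective and every *blocked* system of Boolean constraints. This class includes monotone clauses, acyclic precedence relations and the gate equations of Boolean circuits. The result holds for any arity when each sweep follows a fresh random order. For binary constraints it also holds for any fixed order. The probability of a violation decays exponentially after an explicit number of sweeps, governed by the number $N$ of paths in an acyclic graph on the constraints.

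For a fixed system and objective coefficients bounded by $\alpha\to\infty$, the network stops within $(1+o(1))\alpha N$ sweeps with high probability. Instances of unbounded arity show that the constant 1 is optimal, even when $N$ is exponential. Finally, we give a satisfiable system of binary constraints on eight units on which the network runs forever with positive probability.

*Keywords*: Hopfield networks; Glauber dynamics; adaptive penalties; blocked clauses; convergence time.

## 1. Introduction

Since the work of Hopfield and Tank [12], neural optimizers have handled constraints by adding penalties to an energy function. Suitable penalty weights are hard to guess, which makes it attractive to learn them during the search. The ASNM of Grossi [8] does this in a simple way. All units are updated by the logistic rule, the weight of each violated constraint is raised by one, and the cycle is repeated until the state is feasible.

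The main theorem of [8] states that, for monotone binary constraints, the probability of a violation tends to zero. A second theorem states that the expected number of violations is below one after $m(\alpha+\ln m)$ cycles, where $m$ is the number of constraints and $\alpha$ scales the objective. Both arguments depend on monotonicity: repairing one constraint never breaks another, so each weight competes only with the objective. Otherwise the weights compete with each other, and learning can raise barriers as fast as it overcomes them.

We show that convergence survives when repairs do break other constraints, provided that the relation "repairing $c$ may break $d$" is acyclic. The network needs no knowledge of this relation. Under the update orders specified in Theorem 1, at fixed temperature and bounded arity, the expected number of cycles is

$$O(\alpha N+N_2\ln 2m).$$

Here $N$ counts the paths of the relation, and $N_2\le N^2$ counts the ordered pairs of paths with a common end. For monotone clauses $N=N_2=m$, which gives the order stated in [8]. We also show that the term $\alpha N$ cannot be reduced in general, and that satisfiability alone does not imply convergence. All these results concern feasibility; we make no claim about the objective value reached.

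Section 2 reviews earlier work, and Sec. 3 defines blocked systems. The network and its convergence are the subject of Sec. 4. Section 5 presents the two worst-case instances, and Sec. 6 lists the questions left open.

## 2. Related Works

Deterministic predecessors of the ASNM were analyzed for the clique and independent set problems in [3, 9]. Their constraints are monotone, like those of [8]. The derivations in [8] are informal in places, and our proofs do not rely on them.

In constraint satisfaction, additive weighting is known as the breakout method of Morris [17]. He observed that it is incomplete and proved completeness for an idealized variant. Zhang and Wittenburg [19] gave an $O(n^2)$ bound for distributed breakout on acyclic constraint graphs and a non-terminating run on a cyclic graph. They studied stochastic variants experimentally. Their bound is the closest positive result we know for non-monotone constraints, but it concerns a different algorithm, without thermal noise or a competing objective.

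Clause weighting also underlies successful SAT heuristics [14, 18] and is related to self-adaptive Ising machines [5], whose evaluation is experimental. General guarantees are available if the algorithm is changed, for example by random walk steps [11], by clause learning [6], or by penalties that follow a prescribed slow schedule [7]. We know of no earlier convergence theorem for the ASNM with non-monotone constraints.

Blocked clauses are due to Kullmann [16]. Formulas that can be emptied by deleting blocked clauses are studied in [15, 10], and our class is their direct extension to arbitrary Boolean constraints. Weights that accumulate along an elimination order were used by Alekhnovich and Ben-Sasson [2] to analyze a random walk on formulas solved by the pure literal rule.

Our main estimate uses the time reversal of Crooks [4], which Horowitz and Vaikuntanathan [13] extended to systems under feedback. We combine it with a sum over violation histories, in the spirit of the algorithmic local lemma [1].

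## 3. Blocked Pseudo-Boolean Optimization

We consider the problem

$$\mathsf{maximize}\ \sum_{i=1}^n a_ix_i\qquad \mathsf{subject\ to}\ \ v_c(\mathbf x)=0\quad(c\in\mathcal C),$$

where $\mathbf x\in\{0,1\}^n$, $n\ge2$, $|a_i|\le\alpha$ and $|\mathcal C|=m$. The Boolean function $v_c$ equals 1 when $c$ is violated. It is defined on a nonempty set of at most $k$ variables, the *scope* of $c$. We assume that every variable lies in some scope. We write $\mathbf x^i$ for $\mathbf x$ with its $i$th bit flipped, and $y^+=\max(y,0)$.

A variable $i$ in the scope of $c$ is a *pivot* of $c$ if $v_c(\mathbf x)=1$ implies $v_c(\mathbf x^i)=0$. Given a pivot $i$ of $c$, let

$$D(c)=\{d\in\mathcal C:\ v_c(\mathbf x)=1,\ v_d(\mathbf x)=0,\ v_d(\mathbf x^i)=1\text{ for some }\mathbf x\}$$

be the set of constraints that this repair may break.

**Definition.** The system $\mathcal C$ is *blocked* if every constraint can be given a pivot so that the digraph with arcs $c\to d$, $d\in D(c)$, is acyclic.

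A blocked system is satisfiable, since its constraints can be repaired in topological order. Fix such a choice of pivots. Let $u_c$ be the number of directed paths ending at $c$, including the path of length zero, and put

$$N=\sum_c u_c,\qquad N_2=\sum_c u_c^2 .$$

Then $m\le N\le N_2\le N^2$. The following systems are blocked.

- *Monotone clauses*, that is, clauses of any length in which each variable always has the same sign. Every variable of a clause is a pivot with $D(c)=\emptyset$, so $N=N_2=m$. This covers the monotone binary constraints of [8], a conjunction of two literals being entered as two unit clauses.
- *Packing with precedences.* Take negative clauses together with constraints $x_i\le x_j$ along an acyclic relation, with pivot $i$. A repair switches off a variable $i$ and can break only constraints $x_l\le x_i$. If each variable has at most $\Delta$ of these and chains have at most $h$ arcs, then $N\le m(1+\Delta+\dots+\Delta^h)$.
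- *Forests.* Put one binary constraint on each edge of a rooted forest of height $h$, so that each value of the parent is compatible with some value of the child. The child is a pivot, $N\le mh$ and $N_2\le mh^2$.
- *Circuits.* Take one equation $x_g=f_g(\text{inputs of }g)$ for each gate $g$, with pivot $g$. Then $N$ is at most the number of directed paths of gates, hence at most $m^2$ for a formula.

## 4. The Model

Each constraint carries a weight $\gamma_c(s)$, with $\gamma_c(0)=1$. We work with the cost

$$H_s(\mathbf x)=\sum_c\gamma_c(s)v_c(\mathbf x)-\sum_i a_ix_i .$$

For $a_i=\alpha$, this is the energy of [8] up to its sign and an additive constant.

The initial state $\mathbf x(0)$ is arbitrary. In *round* $s\ge1$ every unit is updated once. When its turn comes, unit $i$ flips with probability

$$\frac{1}{1+\exp\big(\beta(H_{s-1}(\mathbf x^i)-H_{s-1}(\mathbf x))\big)},$$

where $\beta>0$ is fixed. The schedule is *sequential* if all rounds use the same order, and *random* if each round uses an independent uniform order.

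Let $\mathbf x(s)$ be the state at the end of round $s$, and let $V(s)$ be the set of constraints it violates. The learning rule is

$$\gamma_c(s)=\gamma_c(s-1)+v_c(\mathbf x(s)).$$

The algorithm stops at the first round $T$ with $V(T)=\emptyset$. Its number of violations is $Z(t)=|V(t)|$ for $t<T$ and $Z(t)=0$ afterwards, so $\mathbf{Pr}\{Z(t)>0\}=\mathbf{Pr}\{T>t\}$. In the proofs we let the dynamics continue past $T$. The total increase of the weights is $W(t)=\sum_{s=1}^t|V(s)|$, and $T>t$ implies $W(t)\ge t$.

We shall use the constants

$$\theta=\frac{\ln n}{\beta},\qquad A=\alpha+\theta+3,\qquad \Lambda=1+\frac{\ln 60m}{\beta},\qquad B=m+\alpha n+\frac{n\ln2}{\beta}.$$

For given weights, the *regret* of unit $i$ at $\mathbf x$ is $\rho_i(\mathbf x)=(H(\mathbf x)-H(\mathbf x^i))^+$. A violated constraint that outweighs everything its repair may break gives its pivot a large regret.

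**Proposition 4.1.** *Let $F$ be a set of constraints that are violated at $\mathbf x$ and have pivot $i$. Then*

$$(\rho_i(\mathbf x)-\theta)^+\ \ge\ \sum_{c\in F}\Big(\gamma_c-\sum_{d\in D(c)}\gamma_d-\alpha-\theta\Big).$$

**Proof.** We may assume that $F$ contains some $c_0$. Flipping $i$ repairs all of $F$, breaks only constraints in $D(c_0)$, and changes the objective by at most $\alpha$. Hence

$$\rho_i(\mathbf x)-\theta\ge\sum_{c\in F}\gamma_c-\sum_{d\in D(c_0)}\gamma_d-\alpha-\theta,$$

which is at least the stated sum. □

### 4.1. *Markov chain analysis*

The weights depend on the past of the run, and the network need not be near equilibrium. We therefore estimate whole trajectories.

Number the updates of the first $t$ rounds by $j=1,\dots,nt$. Let $r_j$ and $\xi_j$ be the regrets of the updated unit just before and just after update $j$. The two values of this unit have regrets $0$ and $h_j\ge0$, where $h_j$ depends only on the weights and the other units. With $z_j=1+e^{-\beta h_j}$, the observed outcome has probability $e^{-\beta\xi_j}/z_j$. Put

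$$R_t=\sum_j(r_j-\theta)^+,\qquad \Xi_t=\sum_j(\xi_j-\theta)^+ .$$

**Proposition 4.2.** *For every constraint system, either schedule, every $t\ge1$ and every real $y$,*

$$\mathbf{Pr}\{\Xi_t\ge y\}\le e^{t-\beta y},\tag{1}$$

$$\mathbf{Pr}\{T>t\ \text{ and }\ R_t+\Xi_t>\Lambda W(t)+B\}\le 2e^{-t}.\tag{2}$$

**Proof.** For every $h\ge0$,

$$\frac{1+e^{-\beta h+\beta(h-\theta)^+}}{1+e^{-\beta h}}\le1+\frac1n .\tag{3}$$

Indeed, the ratio is 1 if $h\le\theta$, and otherwise its numerator is $1+1/n$. Conditioning on one update at a time gives $\mathbf E[e^{\beta\Xi_t}]\le(1+1/n)^{nt}\le e^t$. Markov's inequality yields (1).

To bound $R_t$, condition on $\mathbf x(0)$ and on the update orders. Call a sequence $\Gamma=(V_1,\dots,V_t)$ of nonempty subsets of $\mathcal C$ a *history*, and let $|\Gamma|=\sum_s|V_s|$. Call $\omega=(\omega_0,\dots,\omega_{nt})$ a *trajectory* if each state $\omega_j$ differs from $\omega_{j-1}$ at most in the $j$th scheduled unit. Here $\omega_0$ is unrestricted.

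A history fixes the weights of all $t$ rounds. It therefore defines $r_j,\xi_j,z_j$ for every trajectory, whether or not that trajectory produces the violations listed in $\Gamma$. Let

$$F_\Gamma(\omega)=\prod_{j=1}^{nt}\frac{e^{-\beta r_j+\beta(r_j-\theta)^+}}{z_j}.$$

The $j$th factor depends only on $\omega_{j-1}$ and $\omega_j$. For fixed $\omega_j$, its sum over the two possible values of $\omega_{j-1}$ is at most $1+1/n$, by (3). Summing over $\omega_0$, then $\omega_1$, and so on, we obtain

$$\sum_\omega F_\Gamma(\omega)\le2^ne^t.\tag{4}$$

Now let $\omega$ be an actual run with $T>t$, and let $\Gamma$ be its own history, so that $|\Gamma|=W(t)$. The probability of this run is

$$\prod_j\frac{e^{-\beta\xi_j}}{z_j}=F_\Gamma(\omega)\exp\Big(\beta\sum_j(r_j-\xi_j)-\beta R_t\Big).$$

Update $j$ lowers the cost by $r_j-\xi_j$, and the learning step of round $s$ raises it by $|V(s)|$. Therefore

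$$\sum_j(r_j-\xi_j)=H_0(\mathbf x(0))-H_t(\mathbf x(t))+W(t)\le m+\alpha n+W(t).$$

Suppose that $R_t>(1+\beta^{-1}\ln8m)W(t)+B$. Then the probability of the run is at most $F_\Gamma(\omega)2^{-n}(8m)^{-|\Gamma|}$. By (4), all such runs together have probability at most

$$e^t\sum_\Gamma(8m)^{-|\Gamma|}=e^t\Big[\Big(1+\frac1{8m}\Big)^m-1\Big]^t\le e^t(e^{1/8}-1)^t\le e^{-t}.$$

Finally, (1) gives $\Xi_t<2t/\beta$ except with probability $e^{-t}$. Since $t\le W(t)$ when $T>t$, and $8e^2<60$, inequality (2) follows. □

### 4.2. *Convergence analysis*

We now show that a long run on a blocked system produces regret quadratic in $W(t)$, whereas Proposition 4.2 allows only a linear amount.

**Theorem 1.** *Let $\mathcal C$ be blocked, and assume one of the following.*

(R) *The schedule is random. In this case put $\kappa=k$.*

(S) *The schedule is sequential, and the pivot of each constraint comes first or last in its scope. In this case put $\kappa=1$.*

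*Then, for every initial state and every integer*

$$t>t_0=\max\{4(N+n)A,\ 20\kappa N_2\Lambda\},$$

*we have*

$$\mathbf{Pr}\{Z(t)>0\}\le2e^{-t}+17km\,e^{-t/(64kN)}.$$

*Under* (S) *the second term can be omitted. In both cases the algorithm stops almost surely, and for fixed $\beta$ and $k$,*

$$\mathbf E[T]=O(\alpha N+N_2\ln2m).$$

When $k\le2$, every sequential schedule satisfies (S).

**Proof.** Define the *excess* of $c$ by

$$e_c(s)=\gamma_c(s)-\sum_{d\in D(c)}\gamma_d(s)-\alpha-\theta-1 .$$

We have $e_c(0)\le0$. In round $s$ the excess rises by at most one, and it rises only if $c\in V(s)$.

For $g=1,2,\dots$, let $s(c,g)$ be the first round $s$ with $e_c(s)\ge g$. When this round exists we call $(c,g)$ a *record*. Distinct records of $c$ occur in distinct rounds, and each of these rounds ends with $c$ violated. Let $G_c$ be the number of records of $c$ in rounds $1,\dots,t-1$. Then $e_c(t)<G_c+2$, that is,

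$$\gamma_c(t)<A+G_c+\sum_{d\in D(c)}\gamma_d(t).$$

Iterate this inequality along the acyclic digraph and sum over $c$. Each path ending at $d$ contributes $A+G_d$, so

$$W(t)\le NA+\sum_cu_cG_c.\tag{5}$$

Next we charge records to regrets. Write $s=s(c,g)$. Put $J_{c,g}=1$ if the pivot of $c$ is updated last in its scope in round $s$, or first in its scope in round $s+1$. Otherwise put $J_{c,g}=0$.

In the first case, $c$ is violated just after that update, and the weights in force satisfy $e_c(s-1)+1\ge g$. In the second case, $c$ is violated just before that update, and the weights in force satisfy $e_c(s)+1\ge g$. Assign each record with $J_{c,g}=1$ to one such moment. Records assigned to the same side of the same update belong to distinct constraints with the same pivot. Proposition 4.1 therefore gives

$$\sum_c\sum_{g\le G_c}gJ_{c,g}\le R_t+\Xi_t.\tag{6}$$

Fix $G_0>0$. We claim that, except with probability $17km\,e^{-G_0/(16k)}$, every $c$ satisfies

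$$G_c<G_0\qquad\text{or}\qquad G_c^2\le4\kappa\sum_{g\le G_c}gJ_{c,g}.\tag{7}$$

Under (S) every record has $J_{c,g}=1$, so (7) always holds.

Under (R), let $J'_{c,g}$ indicate that the pivot is first in its scope in round $s(c,g)+1$. For records that never occur, use independent coins of the same bias. For fixed $c$, the finite times $s(c,g)$ are strictly increasing stopping times, and each new order is independent of the past. Hence $J'_{c,1},J'_{c,2},\dots$ are independent, each with mean at least $1/k$. The Chernoff bound, applied to the variables $(g/G)J'_{c,g}\in[0,1]$, gives

$$\mathbf{Pr}\Big\{\sum_{g\le G}gJ'_{c,g}<\frac{G^2}{4k}\Big\}\le e^{-G/(16k)}.$$

Sum over $c$ and over the integers $G\ge G_0$, using $(1-e^{-1/(16k)})^{-1}\le17k$. Since $J'_{c,g}\le J_{c,g}$ for every record, the claim follows.

We now combine (2) and (5)–(7) with the Cauchy–Schwarz inequality. Outside an event of probability at most $2e^{-t}+17km\,e^{-G_0/(16k)}$, or $2e^{-t}$ under (S), the condition $T>t$ implies that $W=W(t)$ satisfies

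$$t\le W\le N(A+G_0)+2\sqrt{\kappa N_2(\Lambda W+B)}.\tag{8}$$

Take $t>t_0$ and $G_0=t/(4N)$. Then $N(A+G_0)\le W/2$ and $B\le(N+n)A\le\Lambda W/4$. So (8) gives $W/2\le\sqrt{5\kappa N_2\Lambda W}$, that is, $W\le20\kappa N_2\Lambda<t$. This contradiction proves the tail bound.

Summing the tail gives $\mathbf E[T]\le t_0+O(kN\ln2km)$. The last assertion follows because $n\le km$ and $m\le N\le N_2$. □

For monotone clauses, inequality (1) alone gives a sharper estimate that does not involve the arity.

**Corollary 1.** *Let $\mathcal C$ consist of monotone clauses of any length, and put $A_0=\alpha+\theta$. Under either schedule, for every integer $t\ge mA_0$,*

$$\mathbf{Pr}\{Z(t)>0\}\le\exp\Big(t-\frac{\beta(t-mA_0)^2}{2m}\Big).$$

*In particular, if $\beta=1$, then $\mathbf E[Z(t)]\le e^{-m/2}$ for all $t\ge m(A_0+\sqrt{2A_0}+3)$.*

**Proof.** Every variable of a clause is a pivot with $D(c)=\emptyset$. We may thus charge each violation to the variable of the clause that was updated last in that round. The $g$th violation of a clause occurs at weight $g$, so by Proposition 4.1 it contributes at least $(g-A_0)^+$ to $\Xi_t$.

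A clause violated $\nu$ times therefore contributes at least $((\nu-A_0)^+)^2/2$. If $T>t$, convexity gives $\Xi_t\ge(t-mA_0)^2/(2m)$, and (1) applies.

For $\beta=1$ and $t=m(A_0+w)$ with $w\ge\sqrt{2A_0}+3$, the exponent is $m(A_0+w-w^2/2)\le-3m/2$. It remains to use $Z(t)\le m\le e^m$. □

As $A_0$ grows, this threshold is $(1+o(1))\,m(\alpha+\ln n)$. Compared with the threshold $m(\alpha+\ln m)$ of [8], it has $\ln n$ in place of $\ln m$, at the price of a lower-order term. Beyond it, the expected number of violations is exponentially small in $m$.

For general blocked systems we can identify the leading constant when the objective is strong.

**Theorem 2.** *Fix $\beta$, a blocked system, and a schedule satisfying* (R) *or* (S). *Then, uniformly over initial states and objectives with $|a_i|\le\alpha$,*

$$\lim_{\alpha\to\infty}\mathbf{Pr}\{T>\alpha N+\alpha^{2/3}\}=0 .$$

**Proof.** Apply (8) with $t=\lfloor\alpha N+\alpha^{2/3}\rfloor$ and $G_0=\sqrt\alpha$. The exceptional probability tends to zero. Since $B=O(\alpha)=O(W)$, inequality (8) gives $W\le\alpha N+O(\sqrt W)$. Hence $W\le\alpha N+O(\sqrt\alpha)$, which contradicts $W\ge t$ for large $\alpha$. □

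## 5. Worst-Case Results

Two instances mark the limits of these theorems. In both we use the fact that an update ends with regret greater than $K$ with conditional probability at most $e^{-\beta K}$.

### 5.1. *First instance*

The path count in Theorem 2 is essentially attained, even when it is exponential.

**Theorem 3.** *For every $q\ge2$ there is a blocked system with $n=3q+1$, $m=q+1$ and $N=3\cdot2^{q-1}-1$, together with a schedule satisfying* (S), *that has the following property. For each $\alpha\ge(q+10)^2$ there is an objective with $|a_i|\le\alpha$ such that, from the zero state,*

$$\mathbf{Pr}\{T>(\alpha-5\sqrt\alpha)(N-1)-q\}\ge1-n\alpha Ne^{-\beta\sqrt\alpha}.$$

**Proof.** The units are $y_0,\dots,y_q,w_1,\dots,w_{2q}$, updated in this order. Let $I=\{0,\dots,q\}$, and write $[p]$ for the vector $\mathbf w=1^p0^{2q-p}$. Define a set $U(\mathbf w)\subseteq I$ by

$$U([0])=\{0,1\},\qquad U([2j-2])=\{j\}\quad(2\le j\le q),$$

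$$U([2j-1])=I\setminus\{j\}\quad(1\le j\le q),\qquad U([2q])=\emptyset,$$

and $U(\mathbf w)=I$ for all other $\mathbf w$. For $j\in I$, the constraint $c_j$ is violated exactly when $y_j=0$ and, in addition, $j\in U(\mathbf w)$ or $y_l=1$ for some $l>\max(j,1)$.

The unit $y_j$ is a pivot of $c_j$ and comes first in its scope. The arcs are $c_j\to c_l$ for $j\ge2$ and $l<j$. The numbers $\ell_j$ of paths starting at $c_j$ satisfy $\ell_0=\ell_1=1$ and $\ell_j=1+\sum_{l<j}\ell_l$ for $j\ge2$. Their sum is the stated $N$.

Put $K=\sqrt\alpha$ and $b=\alpha-4K$. Give each $y_j$ the objective coefficient $-\alpha$. Give $w_p$ the coefficient $-b$ for odd $p$ and $-2K$ for even $p$.

With the stated probability, no update in the first $\lfloor\alpha N\rfloor$ rounds ends with regret above $K$. On this event, every flip that would raise the cost by more than $K$ is refused, and every flip that would lower it by more than $K$ is accepted. We work on this event and may assume that $T\le\alpha N$.

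Say that the network is in *stage* $j$ when $\mathbf y=0$ and $\mathbf w=[2j-2]$. We show by induction over the updates that it passes through stages $1,\dots,q+1$ in order, and that every round ends in one of them. In stage $j\le q$, the weights $\gamma_l$ with $l>j$ are then still 1. Put $P_1=0$ and $P_j=\sum_{l<j}\gamma_l$ for $j\ge2$. This quantity is constant during the stage. The possible flips in stage $j$ are as follows.

- Switching on $w_{2j-1}$ changes the cost by $b+P_j+(q-j)-\gamma_j$. It is accepted only if $\gamma_j\ge b+P_j-K$, and refused only if $\gamma_j\le b+P_j+q+K$. Every increase of $\gamma_j$ follows a refusal in the same round, so $\gamma_j\le b+P_j+2K$ throughout the stage.
- Switching on $y_j$ costs $\alpha+P_j-\gamma_j\ge2K$. The same holds for $y_0$ in stage 1, where $\gamma_0=\gamma_1$. Switching on any other $y_l$ costs at least $\alpha$.
- Switching on any other $w_p$ repairs nothing and costs at least $2K$.
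- Switching off some $w_p$ is possible only for $j\ge2$, when $\gamma_0=\gamma_1\ge b-K$. It leaves $c_j$ violated. For even $p$ it breaks $c_0$ and costs at least $b-3K>K$. For odd $p$ it breaks $c_0$ and $c_1$ and costs at least $b-2K>K$.

Thus only $w_{2j-1}$ can flip. When it does, the next update is that of $w_{2j}$. Switching this unit on breaks nothing and repairs $c_0$, lowering the cost by at least $b-3K>K$. So stage $j+1$ begins at once, which completes the induction.

The final weights satisfy $\gamma_0=\gamma_1\ge b-K$ and $\gamma_j\ge b-K+\sum_{l<j}\gamma_l$ for $j\ge2$. Hence $\gamma_j\ge(\alpha-5K)\ell_j$. Each round before $T$ raises exactly one of $\gamma_1,\dots,\gamma_q$, so

$$T-1=\sum_{j=1}^q(\gamma_j-1)\ge(\alpha-5K)(N-1)-q.\qquad\square$$

It follows that $\alpha N$ in Theorem 2 cannot be replaced by $\delta\alpha N$ for any constant $\delta<1$. Moreover, for fixed $\beta$, a value of $\alpha$ of order $q^2$ already makes the probability in Theorem 3 tend to one. So no bound polynomial in $n$, $m$ and $\alpha$ holds under (S) for blocked systems of unbounded arity.

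### 5.2. *Second instance*

Every state has positive probability in every round, so one might expect the network to solve any satisfiable system eventually. This fails already for binary constraints. Like the deterministic example of Morris [17], our trap consists of one state and some of its neighbors.

**Theorem 4.** *There is a satisfiable system of 18 binary constraints on 8 units such that $\mathbf{Pr}\{T=\infty\}>0$ for every $\beta>0$, every linear objective, every initial state, and every sequential or random schedule.*

**Proof.** The units are $y_1,y_2,y_3,w_1,\dots,w_5$. The constraints are the 15 equalities $y_i=w_p$ and the three clauses $\neg y_i\vee\neg y_j$. The zero vector satisfies all of them.

Let $\sigma_0$ be the all-ones state, let $\sigma_i$ be obtained from it by setting $y_i=0$, and let $S=\{\sigma_0,\dots,\sigma_3\}$. No state in $S$ is feasible. The first round ends in $\sigma_0$ with positive probability, and we condition on this event.

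Consider the *confined* process, in which all later flips leading out of $S$ are suppressed. Let $\nu_i(t)$ be the number of rounds up to $t$ that end in $\sigma_i$. For $\{i,j,l\}=\{1,2,3\}$, the equalities at $y_i$ have weight $1+\nu_i$, and the clause on $y_j,y_l$ has weight $1+\nu_0+\nu_i$. Thus

$$H(\sigma_i)-H(\sigma_0)=5\nu_i-2\nu_0-\nu_j-\nu_l+O(1).\tag{9}$$

Up to $O(1)$, a flip leaving $S$ would raise the cost by one of

$$\nu_1+\nu_2+\nu_3,\qquad \nu_j+\nu_l-\nu_i,\qquad 5\nu_j-\nu_0-\nu_i.\tag{10}$$

These correspond to flipping $w_p$ at $\sigma_0$, flipping $w_p$ at $\sigma_i$, and flipping $y_j$ at $\sigma_i$.

Call an update of $y_i$ *free* if $y_j=y_l=1$ at that moment. By the Borel–Cantelli lemma, almost surely all free updates up to round $t$ end with regret $O(\ln t)$. Here and below the implied constants may depend on the run.

*Upper bound on $\nu_i$.* If a round ends in $\sigma_i$, then $y_i$ made a free update with outcome 0 in that round. Apply (9) at the last such round up to $t$, if there is one. Since the counts never decrease,

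$$5\nu_i(t)\le2\nu_0(t)+\nu_j(t)+\nu_l(t)+O(\ln t).$$

Choosing $i\in\{1,2,3\}$ with the largest count, we obtain

$$\max_{i\ge1}\nu_i(t)\le\tfrac23\nu_0(t)+O(\ln t).\tag{11}$$

The four counts sum to $t$, so $\nu_0(t)\ge t/3-O(\ln t)$.

*Lower bound on $\nu_i$.* Call a free update of $y_i$ with outcome 1 a *release* of $y_i$. By (9), at every release up to round $t$ we have $5\nu_i\ge2\nu_0-O(\ln t)$. We claim that, almost surely, $\nu_0$ grows by only $O(\ln t)$ during any period up to round $t$ that contains no release of $y_i$.

For a sequential schedule, label $y_1,y_2,y_3$ in their order of updating. After a round ends in $\sigma_0$, the updates of $y_1$ are free until it is released. The same then holds for $y_2$, and then for $y_3$. No round can end in $\sigma_0$ again before all three releases have occurred.

For the random schedule, after each round ending in $\sigma_0$, the unit $y_i$ is the first of the three to be updated with probability $1/3$. In that case no further round ends in $\sigma_0$ before a release of $y_i$. These trials are independent, and almost surely the longest run of failures among the first $t$ of them has length $O(\ln t)$. This proves the claim, and hence

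$$\min_{i\ge1}\nu_i(t)\ge\tfrac25\nu_0(t)-O(\ln t).\tag{12}$$

By (11) and (12), each quantity in (10) is at least

$$\tfrac2{15}\nu_0(t)-O(\ln t)\ \ge\ \tfrac2{45}\,t-O(\ln t).$$

Let $p_1,p_2,\dots$ be the probabilities that the original update rule assigns to the successive suppressed flips. Each is less than one, and their sum is almost surely finite. Hence $\prod_r(1-p_r)>0$ almost surely. The probability that the original process never leaves $S$ equals the expectation of this product under the confined process, and is therefore positive. □

Disjoint copies of this system evolve independently from a fixed initial state. With $q$ identical copies, the probability of ever reaching a feasible state is thus exponentially small in $q$.

## 6. Conclusions

The ASNM does not need monotone constraints in order to converge. It reaches a feasible state on every blocked system under the random schedule, and under every sequential schedule that places each pivot first or last in its scope. For a strong objective its running time is at most $(1+o(1))\alpha N$ with high probability, and this is asymptotically optimal over the class. Some structural hypothesis is necessary, since a satisfiable system of binary constraints can trap the network forever.

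We have not treated sequential schedules with a pivot in the interior of its scope. We do not know whether the term $N_2\ln2m$ is optimal, or whether exponential time can occur on blocked systems of bounded arity. Finally, our trap mixes equalities with negative clauses, and we leave open whether the network always converges on equalities and implications alone.
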